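# OPTIMAL SCALING AND NEAR-OPTIMAL STATIC PIVOTING FROM THE MODULI OF A MATRIX WITH RANDOM PHASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hungarian scaling, max-balancing, and equilibration all choose a diagonal scaling of an $n\times n$ matrix from the moduli of its entries. We determine how well any method of this kind can perform when the moduli are arbitrary, of full structural rank, and the phases are independent and uniform. For the worst moduli, the smallest condition number that can be guaranteed with probability $1-1/n$ is $\exp(\Theta(\sqrt{n\log n}))$. This order is attained by a randomized algorithm that uses $O(n^3)$ exact operations. The standard methods are far from optimal. There are sparse zero-one moduli for which every Hungarian scaling, including the max-balanced one, and equilibration in the 1-norm or 2-norm give condition number $\exp(\Omega(n))$ with probability exponentially close to one. A scaling that may depend on the phases achieves $n^{O(1)}$ with probability $1-1/n$. For static pivoting, measured by the standard error bound for Gaussian elimination, we prove the same square root law up to a factor $\log n$ in the exponent. The upper bound holds for every prescribed column order and the lower bound for all row and column orders. Placing an optimal assignment on the diagonal can force an error bound of size $\exp(\Omega(n))$ under every symmetric reordering and every scaling.

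**Key words.** diagonal scaling, Hungarian scaling, max-plus algebra, condition number, static pivoting, random matrices, sparse matrices

**AMS subject classifications.** 65F35, 65F05, 15A12, 15A80, 60B20

## 1. Introduction

A sparse linear system $Ax=b$, with $A\in\mathbb C^{n\times n}$, is usually scaled and reordered before it is solved, so that the solver receives

$$M=PD_1AD_2Q, \tag{1.1}$$

where $D_1,D_2$ are positive diagonal matrices and $P,Q$ are permutation matrices. One aim is to reduce $\kappa_2(M)=\|M\|_2\|M^{-1}\|_2$. Another is static pivoting, that is, factorizing $M=LU$ with no further interchanges [14]. The standard first order bound on the relative error of the resulting solution is the unit roundoff times $O(n)$ times

$$\kappa_{LU}(M)=\|M^{-1}\|_2\,\big\||L||U|\big\|_2; \tag{1.2}$$

see [9, Chap. 9]. We set $\kappa_{LU}(M)=\infty$ if a leading principal minor vanishes. The logarithms of $\kappa_2$ and $\kappa_{LU}$ measure how many digits are at risk.

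Olschowka and Neumaier [15] choose the scaling and row order so that the diagonal entries of $M$ have modulus one and no entry is larger. This is Hungarian scaling, and the diagonal is then an optimal assignment, that is, a transversal with the largest product of moduli. Duff and Koster [7] give the algorithm behind the code MC64, and Benzi, Haws, and Tůma [3] document its value for preconditioning. Hook and Tisseur [11] study its effect on LU factors in a max-plus model. Hook, Pestana, Tisseur, and Hogg [10] describe the set of all Hungarian scalings and ask which is best. They show that the max-balanced one optimizes a limiting measure of diagonal dominance, and they examine conditioning and pivoting experimentally.

These methods, like norm equilibration [13, 20], use only $|A|$. We call any such method, possibly randomized, a *modulus rule*. Van der Sluis [22] proves that modulus rules come within a factor $\sqrt n$ of the best one-sided scaling, and within a factor $n$ of the best symmetric scaling of a positive definite matrix. For general two-sided scaling, Bauer's optimal scaling [2] involves $A^{-1}$, and optimization methods such as [17] also use the full matrix. This leaves two questions. How good can a two-sided modulus rule be? And is some Hungarian scaling close to the best such rule?

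The moduli do not reveal whether the phases have been arranged to make $A$ nearly singular. We therefore let the moduli be arbitrary and the phases be random. In the *random phase model*,

$$a_{ij}=w_{ij}\xi_{ij}, \tag{1.3}$$

where $W=(w_{ij})$ is a fixed nonnegative matrix of full structural rank and the $\xi_{ij}$ are independent and uniform on the unit circle.

Randomness alone does not give good conditioning. Viswanath and Trefethen [23] prove that random triangular matrices are exponentially ill conditioned. Sankar, Spielman, and Teng [19] observe that ill conditioning can survive zero-preserving perturbations. Tikhomirov [21] gives nearly sharp exponential bounds for shifted Gaussian matrices with arbitrary variances. Cheung and Cucker [5], on the other hand, show that componentwise condition numbers of perturbed sparse matrices are polynomial. None of these results addresses the choice of a scaling from $W$, and we know of no earlier subexponential guarantee for a modulus rule that holds for all $W$.

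Table 1.1 summarizes our answers.

TABLE 1.1. *Bounds achievable with probability $1-1/n$ in the random phase model, for the worst $W$ and large $n$. Here $c,C>0$ are absolute constants.*

| Preprocessing | $\log\kappa_2$ | $\log\kappa_{LU}$ |
|---|---|---|
| Best choice depending on all of $A$ | $O(\log n)$ | $O(\log^2 n)$ |
| Best modulus rule | $\Theta(\sqrt{n\log n})$ | between $c\sqrt{n\log n}$ and $C\sqrt n\log^{3/2}n$ |
| Any Hungarian scaling and ordering | at least $cn$ | at least $cn$ |

The two exponents have different sources. A Hungarian scaling replaces each minor by its largest term. This neglects the number of competing terms, and the resulting bias in the logarithm can grow like $n$. The bias is determined by $W$, so a modulus rule can remove it. What remains is a fluctuation of order $\sqrt n$ that the moduli cannot predict.

Section 2 collects the tools from max-plus algebra and probability. In section 3 we introduce surrogate scaling, which scales $A$ as one would optimally scale a copy of $A$ with fresh phases. Section 4 constructs a row order for any prescribed column order. Both sections also cover real Gaussian entries and random relative perturbations. Section 5 contains the lower bounds and the two main results, Theorem 5.3 for scaling and Theorem 5.7 for static pivoting. They treat every failure probability between $e^{-n}$ and $1/n$.

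## 2. Introduction to optimal scaling and random minors

Throughout, $n\ge2$ and $0<\delta<1/2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|X\|_{\max}=\max_{i,j}|x_{ij}|$, and $X[I,J]$ for the submatrix with rows $I$ and columns $J$. A *matching* is a set of nonzero positions of $W$ in distinct rows and columns. A square submatrix has *full structural rank* if it has a perfect matching. Operation counts refer to exact arithmetic, with logarithms, exponentials, and random draws at unit cost.

### 2.1. Optimal scaling as a max-plus problem

For nonnegative $W,V\in\mathbb R^{n\times n}$ define

$$\mu(W,V)=\max\Big(\prod_{s=1}^r w_{i_sj_s}v_{j_si_{s+1}}\Big)^{1/r}, \tag{2.1}$$

where the maximum is over $1\le r\le n$, distinct $i_1,\dots,i_r$, and distinct $j_1,\dots,j_r$, with $i_{r+1}=i_1$. The following standard fact is the max-norm counterpart of Bauer's formula.

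**LEMMA 2.1.** *If $\mu(W,V)>0$, then*

$$\mu(W,V)=\min_{D_1,D_2}\|D_1WD_2\|_{\max}\,\|D_2^{-1}VD_1^{-1}\|_{\max},$$

*and a minimizer can be computed in $O(n^3)$ operations.*

*Proof.* Scaling does not change the products in (2.1), so $\mu$ is a lower bound. The entrywise logarithm of

$$\begin{bmatrix}0&W\\V&0\end{bmatrix} \tag{2.2}$$

has maximum cycle mean $\frac12\log\mu$. It has a finite max-plus subeigenvector for this value [4, Thm. 1.6.18]. Equivalently, some diagonal similarity makes every entry of (2.2) at most $\mu^{1/2}$. Writing the similarity as $\operatorname{diag}(D_1,D_2^{-1})$ gives a minimizer. It is found by Karp's algorithm [12] and a shortest path computation. ∎

When (2.2) is irreducible, max-balancing it gives one such minimizer.

### 2.2. Minors of a random matrix

Our upper bounds need less than uniform phases. Until the end of section 4, $A$ is given by (1.3), the rows $\xi_i=(\xi_{ij})_j$ are independent, and

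$$\mathbb E\big(|z^T\xi_i|^{1/4}+|z^T\xi_i|^{-1/4}\big)\le B\quad\text{for all } i \text{ and all } z\in\mathbb C^n \text{ with } \|z\|_2=1. \tag{2.3}$$

Necessarily $B\ge2$. We put

$$K=4\log_2B,\qquad \varepsilon(h)=4K\sqrt{nh}+2Kh.$$

**LEMMA 2.2.** *Condition (2.3) holds with an absolute constant $B$ for independent uniform phases and for independent standard real Gaussians. It holds with $B\le C(n^{1/8}+\sigma^{-1/4})$ for independent $N(1,\sigma^2)$ entries, $0<\sigma\le1$.*

*Proof.* Let $S=z^T\xi_i$. The positive moment is at most $(\mathbb E|S|^2)^{1/8}$, which is $1$ in the first two cases and at most $(n+1)^{1/8}$ in the third. For Gaussian entries of variance $\sigma^2$, the real or the imaginary part of $S$ is Gaussian with variance at least $\sigma^2/2$. Hence $\mathbb E|S|^{-1/4}\le C\sigma^{-1/4}$.

For phases we use the Bessel function $J_0$. There is an $\alpha>0$ with $|J_0(r)|\le(1+\alpha r^2)^{-1/4}$, because $|J_0(r)|<1$ for $r>0$, $J_0(r)=1-r^2/4+O(r^4)$ at zero, and $J_0(r)=O(r^{-1/2})$ at infinity. Let $g$ be a standard Gaussian vector in the plane. The Fourier representation of a Gaussian gives

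$$\Pr(|S|\le t)\le \sqrt e\;\mathbb E\,e^{-|S|^2/(2t^2)}=\sqrt e\;\mathbb E\prod_jJ_0(|z_j||g|/t)\le\sqrt e\;\mathbb E\,(1+\alpha|g|^2/t^2)^{-1/4}\le C\sqrt t.$$

Integrating this tail bounds $\mathbb E|S|^{-1/4}$. ∎

For a fixed square submatrix $M$ of $A$, let

$$\nu(M)=\mathbb E\log|\det M|,$$

which is $-\infty$ if $M$ lacks full structural rank. For a matching $S$ in $M$, let $w_S$ be the product of its entries of $W$, and let $M_S$ be $M$ with the rows and columns of $S$ removed. The max-plus permanent $\operatorname{perm}(M)$ is the largest value of $\log w_S$ over perfect matchings of $M$.

Part (a) of the next lemma iterates a conditioning argument of the kind used in [5]. Part (c) is the familiar row-by-row martingale argument for random determinants; compare [1, 6].

**LEMMA 2.3.** *Let $M$ be a fixed $k\times k$ submatrix of full structural rank. Then $M$ is almost surely nonsingular, and the following hold.*

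(a) *$\mathbb E\,|w_S\det M_S/\det M|^{1/4}\le B^{|S|}$ for every matching $S$ in $M$.*

(b) *$|\nu(M)-\operatorname{perm}(M)|\le Kk+4k\log k$.*

(c) *$\Pr\big(\big|\log|\det M|-\nu(M)\big|>\varepsilon(h)\big)\le2e^{-h}$ for every $h>0$.*

*Proof.* Condition on all rows except row $i$. Expansion along that row gives

$$\det M=z^T\xi_i,\qquad \|z\|_2\ge w_{ij}|\det M_{\{(i,j)\}}|\quad\text{for each column } j, \tag{2.4}$$

with $z$ fixed. Whenever $z\neq0$, condition (2.3) shows that $\det M\ne0$ almost surely, and that the conditional expectation of $|w_{ij}\det M_{\{(i,j)\}}/\det M|^{1/4}$ is at most $B$. Induction along a perfect matching proves nonsingularity.

For (a) we may assume that $M_S$ has full structural rank. Remove the positions of $S$ one at a time and write the quotient as a telescoping product. Only the first factor depends on the first row removed, so integrating over that row contributes at most $B$. Repeat with the other rows.

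For (b), apply (a) to an optimal perfect matching $S$. Also expand the determinant and use the independence of the rows. This gives

$$\mathbb E\,|w_S/\det M|^{1/4}\le B^k,\qquad \mathbb E\,|\det M/w_S|^{1/4}\le k!\,B^k.$$

Thus $\log|\det M|$ is integrable, and Jensen's inequality proves (b).

For (c), let $Y=\log(|z^T\xi_i|/\|z\|_2)$ with $z$ as in (2.4), and let $\mathbb E_i$ denote integration over row $i$. By (2.3) and Jensen's inequality, $\mathbb E_ie^{|Y|/K}\le B^{4/K}=2$. Therefore $Z=Y-\mathbb E_iY$ satisfies $\mathbb E_ie^{|Z|/K}\le4$. Expanding the exponential, we get

$$\mathbb E_ie^{\lambda Z}\le1+4K^2\lambda^2\le e^{4K^2\lambda^2},\qquad|\lambda|\le1/K.$$

Expose the rows in order. The $i$th martingale difference of $\log|\det M|$ is an average of $Z$ over the later rows, so it satisfies the same conditional bound by convexity. Hence a deviation larger than $s$ has probability at most $2\exp(-\lambda s+4nK^2\lambda^2)$ for $0\le\lambda\le1/K$. Take $\lambda=\sqrt{h/n}/(2K)$ if $h\le4n$, and $\lambda=1/K$ otherwise. ∎

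## 3. Surrogate scaling

### 3.1. Properties of optimally scaled matrices

We first show that a good scaling exists if it may depend on $A$. The proof turns a heavy cycle into a small componentwise perturbation that makes $A$ singular. This idea is due to Rump [18].

**THEOREM 3.1.** *Under (2.3), with probability at least $1-\delta$,*

$$\mu(W,|A^{-1}|)\le n\,(2Bn^2/\delta)^4.$$

*Proof.* Let $G=A^{-1}$ and $\mu=\mu(W,|G|)$, which is positive because $AG=I$. Choose indices attaining (2.1), and define $X\in\mathbb C^{r\times r}$ by $x_{st}=w_{i_sj_s}g_{j_si_t}$. Some matrix $X'$ diagonally similar to $X$ has $|x'_{s,s+1}|=\mu$ for all $s$, with indices taken cyclically.

An open disc of radius $1/r$ contains at most a fraction $\arcsin(1/r)/\pi\le1/(2r)$ of the unit circle. If $u$ has independent uniform phases as entries, conditioning on all entries but $u_{s+1}$ therefore gives $\Pr(|(X'u)_s|<\mu/r)\le1/(2r)$. So some such $u$ has $|(X'u)_s|\ge\mu/r$ for every $s$.

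The diagonal matrix $Z$ with $z_{ss}=-u_s/(X'u)_s$ satisfies $|z_{ss}|\le n/\mu$ and $(I+ZX')u=0$. Hence $\det(I+ZX)=0$. Expand this determinant in principal minors of $X$. By Jacobi's identity, each has modulus $|w_S\det A_S/\det A|$ for a different matching $S$. Consequently

$$1\le\sum_{S\ne\emptyset}(n/\mu)^{|S|}\,|w_S\det A_S/\det A|,$$

where the sum is over all nonempty matchings of $W$.

Let $\theta=\delta/(2Bn^2)$. If $\mu>n\theta^{-4}$, then subadditivity of the fourth root gives

$$1\le\sum_{S\ne\emptyset}\theta^{|S|}\,|w_S\det A_S/\det A|^{1/4}.$$

By Lemma 2.3(a), this sum has expectation at most $(1+\theta B)^{n^2}-1\le\delta$. Markov's inequality completes the proof. ∎

For a scaling $D=(D_1,D_2)$, write

$$\omega(D)=\|D_1WD_2\|_{\max}\,\|D_2^{-1}A^{-1}D_1^{-1}\|_{\max}.$$

Comparing norms, and applying Markov's inequality to (2.3), we have

$$\kappa_2(D_1AD_2)\le n^2\,\omega(D)\max_{i,j}|\xi_{ij}|,\qquad\Pr\Big(\max_{i,j}|\xi_{ij}|>(Bn^2/\delta)^4\Big)\le\delta. \tag{3.1}$$

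Lemma 2.1 and Theorem 3.1 now show that, with probability at least $1-\delta$,

$$\inf_{D_1,D_2}\kappa_2(D_1AD_2)\le(Bn/\delta)^C. \tag{3.2}$$

### 3.2. Surrogate scaling algorithm

A *surrogate* is an independent matrix with the same distribution as $A$. In the random phase model it is obtained by giving $|A|$ fresh phases, so the following algorithm is a modulus rule.

**ALGORITHM 3.2 (surrogate scaling).** *Given $W$ and an integer $t\ge1$, this algorithm returns $D=(D_1,D_2)$.*

1. Draw independent surrogates $A^{(1)},\dots,A^{(t)}$.
2. Let $V$ be the entrywise maximum of the matrices $|(A^{(s)})^{-1}|$.
3. Return a minimizer in Lemma 2.1 for the pair $(W,V)$.

The algorithm uses $O(tn^3)$ operations.

**THEOREM 3.3.** *Assume (2.3), and let $h=\log(tn/\delta)$. With probability at least $1-\delta$ over $A$ and the surrogates, the output of Algorithm 3.2 satisfies*

$$\max\{\log\omega(D),\ \log\kappa_2(D_1AD_2)\}\le CK(\sqrt{nh}+h).$$

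*Proof.* Put $\varepsilon=\varepsilon(h')$ with $h'=\log\big(6(t+1)(n^2+1)/\delta\big)\le Ch$. Apply Lemma 2.3(c) to the determinant and the structurally nonzero cofactors of each of $A,A^{(1)},\dots,A^{(t)}$. Except with probability $\delta/3$, all their logarithmic moduli are within $\varepsilon$ of their means. The means are the same for all $t+1$ matrices, so Cramer's rule gives

$$e^{-4\varepsilon}V\le|A^{-1}|\le e^{4\varepsilon}V.$$

It follows that

$$\omega(D)\le e^{4\varepsilon}\mu(W,V)\le e^{8\varepsilon}\mu(W,|A^{-1}|).$$

Now apply Theorem 3.1 and (3.1), each with failure probability $\delta/3$. ∎

Section 5 shows that, for random phases, one surrogate already gives the optimal worst-case order. With more surrogates, the algorithm also competes with the best fixed scaling for each individual $W$.

**THEOREM 3.4.** *In the random phase model, let $t=\lceil2n^2/\delta\rceil$. Suppose that some fixed scaling of $A$ has condition number at most $\kappa$ with probability at least $1-\delta/(2t)$. Then Algorithm 3.2 gives condition number at most $n^2\kappa$ with probability at least $1-\delta$.*

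*Proof.* Except with probability $\delta/2$, the fixed scaling gives every surrogate condition number at most $\kappa$. Since $\|\cdot\|_{\max}\le\|\cdot\|_2$, this implies $\mu(W,V)\le\kappa$. By exchangeability, a given entry of $|A^{-1}|$ exceeds the same entry of $V$ with probability at most $1/(t+1)$. Hence $|A^{-1}|\le V$ except with probability $\delta/2$. On these two events $\omega(D)\le\kappa$, and (3.1) applies. ∎

**REMARK 3.5 (real matrices).** The proof of Theorem 3.3 does not use independence between $A$ and its surrogates. If $A$ has independent centered real Gaussian entries with arbitrary variances, we may therefore form the surrogates by giving $|A|$ fresh random signs. We may also use $|A|$ for $W$ in step 3, since $\mu(|A|,V)\le\mu(W,V)\max|\xi_{ij}|$. The bound on $\kappa_2$ then holds for a rule that sees only $|A|$ and does not know the variances.

## 4. Static pivoting for a prescribed column order

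In sparse elimination the column order is chosen to limit fill, and it gives a bound on the fill for every row order [8]. We therefore regard $Q$ as given, and by relabeling we take $Q=I$. A row order is a sequence of row sets $\emptyset=I_0\subset I_1\subset\dots\subset I_n$ with $|I_k|=k$.

We construct these sets by bisection, starting from $I_0$ and $I_n$. Suppose that $I_a\subset I_b$ are known and $b-a\ge2$. Put $k=\lfloor(a+b)/2\rfloor$. A *candidate* is a set $I$ with $I_a\subset I\subset I_b$ and $|I|=k$. Two candidates are *neighbors* if they differ by one exchange. We select a candidate as $I_k$ and continue with $(a,k)$ and $(k,b)$.

The next lemma applies the principle of locally maximal volume [16] recursively.

**LEMMA 4.1.** *Suppose that every $M[I_k,1{:}k]$ is nonsingular and that, at every bisection,*

$$|\det M[I,1{:}k]|\le\theta\,|\det M[I_k,1{:}k]|\quad\text{for all neighbors } I \text{ of } I_k.$$

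*Then the corresponding factorization $PM=LU$ satisfies*

$$\|L\|_2,\ \|L^{-1}\|_2\le(1+n\theta)^{\lceil\log_2n\rceil}.$$

*Proof.* Let $T$ be the Schur complement of $M[I_a,1{:}a]$ in $M[I_b,1{:}b]$, with its rows in the final order. Let $L_{ab}$ be its unit lower triangular factor. Partition $T$ at $k$ and put $X=T_{21}T_{11}^{-1}$. By Cramer's rule, each entry of $X$ is, up to sign, a quotient $\det M[I,1{:}k]/\det M[I_k,1{:}k]$ for a neighbor $I$. Hence $\|X\|_2\le n\theta$. Moreover,

$$L_{ab}=\begin{bmatrix}I&0\\X&I\end{bmatrix}\begin{bmatrix}L_{ak}&0\\0&L_{kb}\end{bmatrix}.$$

The first factor and its inverse have norm at most $1+n\theta$, and the recursion has depth $\lceil\log_2n\rceil$. ∎

If $A$ is known, we can scale it as in (3.2) and select candidates of maximal volume, so that $\theta=1$. Since $U=L^{-1}PM$, this gives $\log\kappa_{LU}\le C(\log^2n+\log(B/\delta))$ with probability at least $1-\delta$. This completes the first row of Table 1.1.

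We cannot justify simply copying the row order of a surrogate. That order is selected from exponentially many possibilities, so its minors may be atypically large for that particular surrogate. Instead we work with the means $\nu(I)=\nu(A[I,1{:}|I|])$. Put $\varepsilon_0=\varepsilon(3)$.

**ALGORITHM 4.2 (row order).** *Given $W$ and $\delta$, this algorithm returns $D_1,D_2$, and $P$.*

1. Run Algorithm 3.2 with $t=1$ and normalize so that $\|D_1WD_2\|_{\max}=1$. From now on $W$ and $A$ denote the scaled matrices.
2. At each bisection, start with a candidate $I$ that maximizes $\operatorname{perm}(A[I,1{:}k])$.
3. Estimate $\nu$ at $I$ and at its neighbors, each by the median of $\lceil C\log(n/\delta)\rceil$ fresh samples.
4. If the estimate at some neighbor exceeds that at $I$ by more than $3\varepsilon_0$, move to that neighbor and return to step 3. Otherwise set $I_k=I$.

**THEOREM 4.3.** *Assume (2.3), and let $h=\log(n/\delta)$. For every $Q$, with probability at least $1-\delta$, Algorithm 4.2 stops after $n^{O(1)}h$ operations and its output satisfies*

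$$\log\kappa_{LU}(PD_1AD_2Q)\le CK\big(\sqrt n\log^{3/2}n+\sqrt{nh}+h\big).$$

*Proof.* Suppose that $\nu(I_a)$ and $\nu(I_b)$ are finite. The Schur complement in Lemma 4.1 is then almost surely nonsingular, so its first $k-a$ columns contain a nonsingular square submatrix. Thus some candidate has full structural rank. Step 2 finds one by solving an assignment problem on the rows $I_b$, the first $k$ columns, and $b-k$ dummy columns that are available only to rows outside $I_a$.

By Lemma 2.3(c), one sample is within $\varepsilon_0$ of its mean with probability greater than $0.9$. The probability that a median misses this accuracy decays exponentially in the number of samples. While all estimates are accurate, each exchange raises $\nu$ by more than $\varepsilon_0$. By Lemma 2.3(b), the starting value is within $2Kn+8n\log n$ of the maximum. So there are $O(n\log n)$ exchanges per bisection and $O(n^4\log n)$ estimates in all. Except with probability $\delta/3$ they are all accurate, and then

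$$\nu(I)\le\nu(I_k)+5\varepsilon_0\quad\text{for every } k \text{ and every neighbor } I \text{ of } I_k. \tag{4.1}$$

Fix an output satisfying (4.1). It is independent of the variables $\xi_{ij}$ in $A$. At most $n^3$ minors occur in (4.1). By Lemma 2.3(c), with probability at least $3/4$, Lemma 4.1 applies to the scaled matrix with

$$\log\theta=5\varepsilon_0+2\varepsilon(\log(8n^3))\le CK\sqrt{n\log n}.$$

By (3.1), the scaled matrix has norm at most $n(4Bn^2)^4$ with probability at least $3/4$. Hence, with probability at least $1/2$, all entries of $L$ and $U$ have modulus at most $e^\Lambda$, where $\Lambda=CK\sqrt n\log^{3/2}n$.

Each entry of $L$ or $U$ that is not identically zero is, up to sign, a quotient of two fixed minors. Its logarithmic modulus is within $2\varepsilon_0$ of its mean with probability greater than $0.8$. That mean is therefore at most $\Lambda+2\varepsilon_0$. A further application of Lemma 2.3(c) shows that, except with probability $\delta/3$, all these logarithms are at most

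$$\Lambda+2\varepsilon_0+2\varepsilon(\log(12n^2/\delta)).$$

Finally, the scaled inverse has norm at most $n\,\omega(D)$. Theorem 3.3 bounds this quantity except with probability $\delta/3$, and the result follows from (1.2). ∎

## 5. Lower bounds for modulus rules

We now return to the random phase model, for which $K$ is an absolute constant. Our examples encode long recurrences, a known source of instability in elimination [24].

### 5.1. Chain matrices

A *chain of length* $N\ge0$ is the directed graph with vertices $z_0,\dots,z_N$ and $y_{\ell,s}$, and with arcs

$$z_{\ell-1}\to y_{\ell,s}\to z_\ell,\qquad \ell=1,\dots,N,\quad s=1,2,3.$$

A *network* consists of inputs $x_1,\dots,x_d$, outputs $o_1,\dots,o_d$, and disjoint chains. Each chain is attached by one arc $x_j\to z_0$ and one arc $z_N\to o_i$.

The matrix $W$ of a network has a column for each input, a row for each output, and both a row and a column for each chain vertex. Its nonzero positions are $(v,v)$ for every chain vertex $v$, and $(v,u)$ for every arc $u\to v$. These entries equal one unless we say otherwise.

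**EXAMPLE 5.1.** For a single chain of length one, with rows $z_0,y_{1,1},y_{1,2},y_{1,3},z_1,o_1$ and columns $z_0,y_{1,1},y_{1,2},y_{1,3},z_1,x_1$,

$$W=\begin{bmatrix}1&0&0&0&0&1\\1&1&0&0&0&0\\1&0&1&0&0&0\\1&0&0&1&0&0\\0&1&1&1&1&0\\0&0&0&0&1&0\end{bmatrix}.$$

Let $E$ be the submatrix of $A$ indexed by the chain vertices. It is triangular, with diagonal entries of modulus one. For a chain $e$ from $x_j$ to $o_i$, write $\alpha_e=a_{z_0x_j}$ and $\beta_e=a_{o_iz_N}$ for its attaching entries, and define its *gain* by

$$\gamma_e=-\beta_e\,(E^{-1})_{z_Nz_0}\,\alpha_e.$$

The Schur complement $\Gamma$ of $E$ in $A$ has as its $(i,j)$ entry the sum of the gains of the chains from $x_j$ to $o_i$. Suppose that $e$ starts at $x_j$ and has last vertex $u$, and that a different chain $f$ ends at $o_i$ and has first vertex $v$. Block inversion gives

$$(A^{-1})_{x_jo_i}=(\Gamma^{-1})_{ji},\qquad \beta_e\,(A^{-1})_{uv}\,\alpha_f=\gamma_e\,(\Gamma^{-1})_{ji}\,\gamma_f. \tag{5.1}$$

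Forward substitution gives $|\gamma_e|=\prod_{\ell=1}^N|\tau_\ell|$, where

$$\tau_\ell=\sum_{y\in\{y_{\ell,1},y_{\ell,2},y_{\ell,3}\}}\frac{a_{z_\ell y}\,a_{yz_{\ell-1}}}{a_{z_\ell z_\ell}\,a_{yy}}.$$

The $\tau_\ell$ are independent, and each is distributed as a sum $\zeta_1+\zeta_2+\zeta_3$ of independent uniform phases. By Jensen's formula and Jensen's inequality, $m=\mathbb E\log|\tau_\ell|$ satisfies

$$0<\mathbb E\log\max\{1,|\zeta_1+\zeta_2|\}=m\le\tfrac12\log3. \tag{5.2}$$

So a chain typically has gain about $e^{mN}$, although each path through it has weight one.

**LEMMA 5.2.** *There are absolute constants $c_0>0$ and $0<q<1$ such that, for a chain of length $N$ and every integer $1\le h\le N$, each of the events*

$$\log|\gamma_e|\ge mN+c_0\sqrt{Nh},\qquad\log|\gamma_e|\le mN-c_0\sqrt{Nh}$$

*has probability at least $q^h$. For each fixed $\eta>0$, the probability that $\big|\log|\gamma_e|-mN\big|>\eta N$ is exponentially small in $N$.*

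*Proof.* The variables $\log|\tau_\ell|-m$ are centered and nonconstant, and they have an exponential moment by Lemma 2.2. The last assertion is therefore Chernoff's bound.

Let $S_k$ be a sum of $k$ of these variables. Choose $c_1>0$ so that $S_1\ge c_1$ and $S_1\le-c_1$ both have positive probability. The probabilities $\Pr(\pm S_k\ge c_1\sqrt k)$ are positive for each $k$, and they have a positive limit by the central limit theorem. So they are all at least some $q>0$. Divide the $N$ variables into $h$ blocks of length at least $N/(2h)$, and require the same sign of deviation in every block. This proves the first assertion with $c_0=c_1/\sqrt2$. ∎

### 5.2. Scalings

**THEOREM 5.3.** *There are absolute constants $c,C,n_0>0$ such that the following hold in the random phase model whenever $n\ge n_0$ and $e^{-n}\le\delta\le1/n$.*

(a) *For every $W$ of full structural rank, Algorithm 3.2 with $t=1$ gives*

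$$\Pr\Big(\log\kappa_2(D_1AD_2)>C\sqrt{n\log(1/\delta)}\Big)\le\delta.$$

(b) *There is a zero-one matrix $W$ of full structural rank, with at most four nonzeros in each row and column, for which every modulus rule gives*

$$\Pr\Big(\log\kappa_2(D_1AD_2)>c\sqrt{n\log(1/\delta)}\Big)>\delta.$$

(c) *For the same $W$, with probability at least $1-e^{-cn}$, every Hungarian scaling of $A$ has $\kappa_2\ge e^{cn}$. So does every scaling whose rows and columns all have unit $p$-norm, for any $1\le p\le2$.*

*Proof.* Part (a) is Theorem 3.3.

For (b) and (c), take one input $x$, one output $o$, and two chains $e,f$ of length $N$. The matrix has order $8N+3$. Choose $N$ as large as possible and append an identity block to $W$ to reach order $n$. Appending a block cannot reduce a condition number, so we consider only the network. Let $u$ be the last vertex of $e$ and $v$ the first vertex of $f$. By (5.1),

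$$|(A^{-1})_{uv}|=\frac{|\gamma_e\gamma_f|}{|\gamma_e+\gamma_f|}\ge\frac{\min\{|\gamma_e|,|\gamma_f|\}}2,\qquad|(A^{-1})_{xo}|\ge\frac1{2\max\{|\gamma_e|,|\gamma_f|\}}. \tag{5.3}$$

(b) By conditioning on the randomness of the rule, it suffices to treat a fixed scaling. Denote its row factors by $r_i$ and its column factors by $d_j$, normalized so that $\|D_1WD_2\|_{\max}=1$. Then

$$\kappa_2(D_1AD_2)\ge\frac{|(A^{-1})_{ji}|}{d_jr_i}\quad\text{for all } i,j.$$

Since $w_{ou}=w_{vx}=1$, we have $r_od_u\le1$ and $r_vd_x\le1$. Therefore

$$d_ur_v\le e^{mN}\qquad\text{or}\qquad d_xr_o\le e^{-mN}.$$

Put $s=c_0\sqrt{Nh}$. In the first case consider the event that both gains have modulus at least $e^{mN+s}$. In the second consider the event that both have modulus at most $e^{mN-s}$. In either case, (5.3) and Lemma 5.2 give

$$\Pr\big(\kappa_2(D_1AD_2)\ge\tfrac12e^{c_0\sqrt{Nh}}\big)\ge q^{2h},\qquad1\le h\le N. \tag{5.4}$$

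Take $h=\lfloor c_2\log(1/\delta)\rfloor$ with $c_2$ a small absolute constant. For large $n$ we have $1\le h\le N$ and $q^{2h}>\delta$, which proves (b).

(c) A perfect matching consists of a path from $x$ to $o$ and the diagonal positions of all vertices off the path. Thus every nonzero position lies in a perfect matching. All perfect matchings have the same product of moduli, and this remains true after scaling. In a Hungarian scaling this product is one and no modulus exceeds one. Hence all nonzero moduli equal one, that is, $r_id_j=1$ whenever $w_{ij}\ne0$. The bipartite graph of $W$ is connected, so $D_1AD_2=A$. By (5.3) and Lemma 5.2, $\kappa_2(A)\ge\frac12e^{mN/2}$ except with exponentially small probability.

Now suppose that all rows and columns have unit $p$-norm. The $p$th powers of the scaled moduli form the unique doubly stochastic scaling of $W$ [20]. By uniqueness, it is invariant under exchanging the two chains and under permuting the three vertices $y_{\ell,s}$ of any stage. The row and column sums then determine its entries successively. They are $1/2$ on attaching arcs and at $(z_\ell,z_\ell)$, $1/6$ on all other arcs, and $5/6$ at $(y_{\ell,s},y_{\ell,s})$.

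The scaling therefore multiplies each $\tau_\ell$ by $15^{-1/p}$ and each gain by $2^{-1/p}15^{-N/p}\le15^{-N/2}$. Since $m<\log2$, both unscaled gains have modulus at most $2^N$ except with exponentially small probability. The scaled matrix has norm at least $1/2$, so the second inequality in (5.3) gives $\kappa_2\ge\frac14(\sqrt{15}/2)^N$. ∎

**REMARK 5.4 (random signs).** The proofs of (b) and (c) also apply to independent random signs, with $m=\frac14\log3$, if singular matrices are assigned $\kappa_2=\infty$. Singularity is not the cause of (b). The gains are then odd integers, so doubling $w$ at the output arc of $f$ makes $\gamma_e+\gamma_f$ odd and $A$ nonsingular for every choice of signs. This changes the bound on $\kappa_2$ in (5.4) by at most a factor of two.

### 5.3. Pivot orders

A bad scaling need not make a pivot order bad, since elimination in a fixed order commutes with scaling. We therefore prove lower bounds that hold even if the scaling is chosen after $A$ is seen. For $M=LU$ put

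$$\chi(M)=\rho\big(|M^{-1}||L||U|\big),$$

where $\rho$ is the spectral radius. Scaling $M$ changes the matrix inside by a diagonal similarity. Hence

$$1\le\chi(M)\le\sqrt n\,\inf_{D_1,D_2}\kappa_{LU}(D_1MD_2). \tag{5.5}$$

Call a network *complete* if it has three inputs, three outputs, and exactly one chain from each input to each output. The chains may have different lengths, and the attaching entries may have any positive moduli. We write $\Gamma=(\gamma_{ij})$. The next lemma shows that every pivot order must, at some step, rely on one particular chain.

**LEMMA 5.5.** *Consider a complete network, and suppose that every leading principal submatrix $A_k=A[I_k,J_k]$ of $PAQ$ has full structural rank. There are an index $k$ and a chain $e$ from some $x_j$ to some $o_i$, determined by $P$ and $Q$, such that every perfect matching of $A_k$ contains both attaching entries of $e$. Moreover, almost surely,*

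$$|(A_k^{-1})_{x_jo_i}|=1/|\gamma_e'|,$$

*where $\gamma'_e$ is the gain of $e$ after deleting a fixed set of vertices $y_{\ell,s}$, at most two for each $\ell$.*

*Proof.* Fix $k$. Call a vertex a *source* if it lies only in $J_k$, a *sink* if it lies only in $I_k$, *free* if it lies in both, and *absent* if it lies in neither. The network is acyclic. So the arcs of a perfect matching of $A_k$ form disjoint paths that join all sources to all sinks through free vertices.

Suppose that one of these paths starts at an input and enters a chain, and let $v$ be its last vertex in that chain. We claim that every proper ancestor of $v$ in the chain is free or absent. Those on the path are free. Any other ancestor is a vertex $y_{\ell,s}$ whose two neighbors are both on the path. No other path can start or end there, which proves the claim.

Call a chain *deficient* if its rows in $I_k$ cannot all be matched to its columns in $J_k$. This property does not depend on the perfect matching. There are two cases for the path just considered.

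- If it ends at $v$, then within the chain the rows of $v$ and of its free ancestors meet only the columns of those free ancestors. The chain is deficient.
- If it crosses the chain and reaches an output, then all vertices of the chain are free or absent. The chain is not deficient.

Conversely, a deficient chain must use its input in every perfect matching, because no other outside column meets its rows. Thus the inputs whose paths end inside a chain are exactly the inputs of the deficient chains, one for each such chain. The number of crossing paths is therefore

$$s_k=\#\{\text{inputs in } J_k\}-\#\{\text{deficient chains}\},$$

and the set of inputs at which they start is the same for all perfect matchings. Reversing all arcs transposes the pattern, so the set of outputs at which they end is also the same for all perfect matchings.

We have $s_0=0$ and $s_n=3$. Adding a row leaves a deficient chain deficient, and a new column is either an input or belongs to just one chain. Hence $s_k\le s_{k-1}+1$, and $s_k=1$ for some $k$. For this $k$, every perfect matching crosses the same chain $e$, say from $x_j$ to $o_i$. All vertices of $e$ are free or absent, and the free ones include a path through $e$.

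Let $E'$ be the submatrix on the free vertices of $e$. Let $R$ be what remains of $A_k$ after removing those vertices, row $o_i$, and column $x_j$. Every perfect matching respects this partition, so

$$\det A_k=\pm\gamma'_e\det E'\det R.$$

Removing only row $o_i$ and column $x_j$ leaves the direct sum of $E'$ and $R$. Cramer's rule completes the proof. ∎

**LEMMA 5.6.** *In Lemma 5.5, label the inputs and outputs so that $e$ joins $x_1$ to $o_1$. Then, almost surely,*

$$2\chi(PAQ)^3\ge\frac{|\gamma_{12}\gamma_{21}|\,|\gamma_{13}\gamma_{31}-\gamma_{11}\gamma_{33}|}{|\gamma'_{11}|\,|\det\Gamma|}. \tag{5.6}$$

*Proof.* Write $PAQ=LU$, $G=(PAQ)^{-1}$, and $F=|L||U|$, keeping the vertex labels as indices. Partition these matrices at $k$. Since $G_{22}^{-1}=L_{22}U_{22}$, we have $A_k^{-1}=G_{11}-G_{12}L_{22}U_{22}G_{21}$. Lemma 5.5 therefore gives

$$1/|\gamma'_{11}|\le\big(|G|+|G|F|G|\big)_{x_1o_1}.$$

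Next apply (5.1) to the chain from $x_2$ to $o_1$ and the chain from $x_1$ to $o_2$. Since $|PAQ|\le F$, this gives

$$|\gamma_{12}(\Gamma^{-1})_{22}\gamma_{21}|\le\big(F|G|F\big)_{o_1x_1}.$$

The product of the two right-hand sides is at most $(T^2+T^3)_{x_1x_1}$, where $T=|G|F$. A diagonal entry of a nonnegative matrix is at most its spectral radius, so the product is at most $\chi^2+\chi^3\le2\chi^3$. Finally, $(\Gamma^{-1})_{22}=(\gamma_{11}\gamma_{33}-\gamma_{13}\gamma_{31})/\det\Gamma$. ∎

**THEOREM 5.7.** *There are absolute constants $c,C,n_0>0$ such that the following hold in the random phase model whenever $n\ge n_0$ and $e^{-n}\le\delta\le1/n$.*

(a) *For every $W$ of full structural rank and every $Q$, Algorithm 4.2 gives, with probability at least $1-\delta$,*

$$\log\kappa_{LU}(PD_1AD_2Q)\le C\sqrt{n\big(\log^3n+\log(1/\delta)\big)}.$$

(b) *There is a zero-one matrix $W$ such that, if $P$ and $Q$ are chosen by any modulus rule, then with probability greater than $\delta$,*

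$$\inf_{D_1,D_2}\log\kappa_{LU}(PD_1AD_2Q)\ge c\sqrt{n\log(1/\delta)}.$$

(c) *There is a matrix $W$ with entries in $\{0,1,2\}$ and a unique optimal assignment such that, with probability at least $1-e^{-cn}$, all $P,Q$ that place this assignment on the diagonal satisfy*

$$\inf_{D_1,D_2}\log\kappa_{LU}(PD_1AD_2Q)\ge cn.$$

*The matrices in (b) and (c) have full structural rank and at most four nonzeros in each row and column.*

*Proof.* Part (a) is Theorem 4.3.

In (b) and (c) we again append an identity block to reach order $n$. If all leading principal minors of a reordered direct sum are nonzero, then each pivot takes its row and column from the same summand. The elimination decouples, so it suffices to treat the network.

(b) Take the complete network with all nine chains of length $N$. Its matrix has order $36N+12$. Fix $P$ and $Q$. If a leading principal submatrix lacks full structural rank, then $\kappa_{LU}=\infty$. Otherwise apply Lemmas 5.5 and 5.6, noting that the labeling does not depend on the phases.

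The variable $\log|\gamma'_{11}|$ is a sum of $N$ independent terms. Each is the logarithmic modulus of a sum of one, two, or three uniform phases. These terms have means $0$, $0$, and $m$, respectively, and bounded variances. By Chebyshev's inequality, there is an absolute constant $C_1$ such that, with probability at least $1/2$,

$$|\gamma'_{11}|,|\gamma_{11}|,|\gamma_{22}|,|\gamma_{23}|,|\gamma_{32}|,|\gamma_{33}|\le b:=e^{mN+C_1\sqrt N}.$$

Independently, by Lemma 5.2, with probability at least $q^{4h}$,

$$|\gamma_{12}|,|\gamma_{13}|,|\gamma_{21}|,|\gamma_{31}|\ge a:=e^{mN+c_0\sqrt{Nh}}.$$

If $h$ is at least a suitable absolute constant $h_0$, then $a/b\ge e^{c_0\sqrt{Nh}/2}\ge2$.

On these events put $\Pi=|\gamma_{12}\gamma_{13}\gamma_{21}\gamma_{31}|$. The numerator in (5.6) is at least $\Pi/2$. Each of the six terms of $\det\Gamma$ contains either two of the four large gains and one small gain, or three small gains. Each term therefore has modulus at most $\Pi b/a^2$. Consequently $2\chi^3\ge a^2/(12b^2)$, and

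$$\Pr\big(\chi(PAQ)\ge\tfrac13e^{c_0\sqrt{Nh}/3}\big)\ge\tfrac12q^{4h},\qquad h_0\le h\le N. \tag{5.7}$$

Take $h$ to be a small constant multiple of $\log(1/\delta)$, rounded down, and use (5.5).

(c) Take the complete network in which the three chains from $x_i$ to $o_i$ have length zero and output entries of modulus two. Give the other six chains length $N$. The matrix has order $24N+12$. Its unique optimal assignment uses the three short chains and matches every other chain vertex to itself.

If this assignment is on the diagonal, then part of it is a perfect matching of each $A_k$. So Lemma 5.5 applies, and the chain it produces is short. Relabel inputs and outputs simultaneously so that this chain joins $x_1$ to $o_1$. Then $|\gamma'_{11}|=|\gamma_{11}|=|\gamma_{22}|=|\gamma_{33}|=2$.

Let $\eta=m/14$. Except with exponentially small probability, all six long gains have modulus between $e^{(m-\eta)N}$ and $e^{(m+\eta)N}$. This event does not depend on $P$ or $Q$. On it, for large $N$, inequality (5.6) gives

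$$2\chi(PAQ)^3\ge\frac{\frac12e^{4(m-\eta)N}}{2\cdot6\,e^{3(m+\eta)N}}=\frac{e^{mN/2}}{24}.$$

An application of (5.5) completes the proof. ∎

The bounds in (a) and (b) differ by at most a factor $O(\log n)$. They agree up to a constant factor when $\log(1/\delta)\ge\log^3n$.

**REMARK 5.8 (typical phases).** The square root loss is not confined to rare events. Fix $h$ in (5.4) or (5.7), and take a direct sum of a sufficiently large constant number of copies of the network. The copies are independent. For the resulting moduli and large $n$, every modulus rule gives $\log\kappa_2\ge c\sqrt n$, respectively $\inf_{D_1,D_2}\log\kappa_{LU}\ge c\sqrt n$, with probability at least $0.99$.

## 6. Conclusion

For matrices with arbitrary moduli and independent uniform phases, we have determined how much conditioning can be obtained from the moduli alone. By Theorem 5.3, the optimal worst-case value of $\log\kappa_2$ at failure probability $\delta\in[e^{-n},1/n]$ has order $\sqrt{n\log(1/\delta)}$. Theorem 5.7 gives the corresponding law for static pivoting, up to a logarithmic factor.

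These results also settle, in the worst case over the moduli, what can be gained by searching among Hungarian scalings as proposed in [10]. All of them can be exponentially ill conditioned, and every pivot order built on the optimal assignment can have an exponentially large error bound. Max-plus scaling does attain the optimal order for $\kappa_2$ once it is applied to the augmented matrix (2.2), which carries information about the inverse.

The lower bounds use long, thin graphs, and they concern condition numbers and error bounds rather than observed rounding errors. They are consistent with the good performance of MC64 on test collections. Our algorithms invert or take minors of surrogates in exact arithmetic, so they are not cheap replacements for MC64. It would be valuable to know whether a subexponential guarantee is possible at the cost of an assignment problem. We also leave open whether the factor $\sqrt{\log n}$ is needed for scaling at constant failure probability, and whether the term $\log^3n$ can be removed from Theorem 5.7(a).
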